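# Reversal chains and vectorial exceptional families of elements

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $\mathcal Z$ be a Banach space ordered by a pointed closed convex cone $C$ with nonempty interior. A mapping into $L(X,\mathcal Z)$ is called $n$-step quasimonotone if $n$ or fewer comparisons along segments can never turn a strictly positive value into a strictly negative one. We consider mappings which are norm upper semicontinuous on polytopes and whose values are convex, norm compact sets of completely continuous operators. For such mappings on closed convex cones in reflexive Banach spaces, we prove that $n$-step quasimonotonicity guarantees the alternative between a solution and a $C$-exceptional family of elements if and only if $\dim\mathcal Z\le n$. When $\mathcal Z$ is finite dimensional, this gives the alternative under quasimonotonicity with respect to any preference cone compatible with $C$, convex or not. An example is majority rule, for which the Minty problem may have no solution.

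**Keywords** Vector complementarity problems · Exceptional families of elements · Quasimonotone mappings · Nonconvex preferences · Covering dimension

**Mathematics Subject Classification** 49J40 · 90C33 · 47H04

## 1 Introduction

All vector spaces are real. We denote by $X$ a normed space, and by $\mathcal Z\ne\{0\}$ a Banach space ordered by a pointed closed convex cone $C$ with nonempty interior. We write $a<b$ when $b-a\in\operatorname{int}C$. The space $L=L(X,\mathcal Z)$ of bounded linear operators carries the operator norm, and $\langle y,x\rangle$ is the value of $y\in L$ at $x\in X$.

Let $T$ be a multivalued mapping from a convex set $\Omega\subset X$ into $L$, with graph $\mathcal G_T$. A solution of the generalized vector variational inequality GVVI$(T,\Omega)$ is a pair $(x,y)\in\mathcal G_T$ satisfying

$$\langle y,u-x\rangle\notin-\operatorname{int}C\quad\text{for all }u\in\Omega .$$

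On a closed convex cone $\mathbb K$, this is the multivalued vector complementarity problem MVCP$(T,\mathbb K)$, whose study goes back to Chen and Yang [5].

Exceptional families of elements, due to Smith [15] and to Isac, Bulavski and Kalashnikov [10], describe how a complementarity problem can fail to be solvable. In $\mathbb R^d$, a continuous mapping always has a solution or an exceptional family. In infinite dimensions this alternative may fail, and one has to determine the mappings which satisfy it, the *acceptable* ones [2,11].

Chiang [6] defined exceptional families for vector problems, reduced acceptability to solvability on bounded parts of the cone, and applied the reduction to $C$-pseudomonotone mappings. For single-valued mappings, $C$-pseudomonotonicity, $C$-quasimonotonicity [7] and generalized monotonicity of a scalarization [12] have a common feature (compare Oettli [13]). Each of them provides one nonzero functional $\varphi$, nonnegative on $C$, such that

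$$\langle T(x),u-x\rangle>0\ \Longrightarrow\ \varphi\langle T(u),u-x\rangle\ge0. \tag{1}$$

The half-space in (1) supplies the convexity needed for the Fan-KKM theorem, and the problem can then be treated much like a scalar one. We ask how much monotonicity is needed when no such functional is available.

Write $a\to b$ if

$$a=t\langle y,u-x\rangle,\qquad b=t\langle w,u-x\rangle$$

for some $t>0$ and $(x,y),(u,w)\in\mathcal G_T$. A *chain of length* $j\ge1$ is a sequence

$$0<a_1\to b_1<a_2\to b_2<\cdots<a_j\to b_j. \tag{2}$$

Different arrows may come from unrelated pairs of points. We call $b_j$ the *end* of the chain, and speak of a *reversal chain* if $b_j<0$. The mapping $T$ is *$n$-step quasimonotone* if it has no reversal chain of length at most $n$. For $\mathcal Z=\mathbb R$ this is ordinary quasimonotonicity, whatever the value of $n$.

Our main result (Theorem 3.1) says that the number of steps required is exactly the number of criteria. It concerns mappings which are norm upper semicontinuous on polytopes and have convex, norm compact values consisting of completely continuous operators. *On closed convex cones in reflexive Banach spaces, all $n$-step quasimonotone mappings of this kind are acceptable if and only if $\dim\mathcal Z\le n$.* The shape of $C$ plays no role.

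The existence proof uses covering dimension in place of the Fan-KKM theorem. On a polytope, the solutions of the scalarized problems form, after a perturbation, a set of dimension less than $\dim\mathcal Z$. Over such a set, locally defined test points can be glued together in $\dim\mathcal Z$ rounds, and each round costs one arrow in (2). The scheme of gluing in rounds is adapted from Uspenskij's selection theorem [16].

Section 2 contains preliminaries. The main result is proved in Sect. 3. In Sect. 4 we apply it, for finite dimensional $\mathcal Z$, to nonconvex preferences and voting rules, and we give an example to which the Fan-KKM approach does not apply.

## 2 Chains and admissible mappings

Fix $e\in\operatorname{int}C$, and set

$$\Delta=\{\varphi\in\mathcal Z^*:\varphi\ge0\text{ on }C,\ \varphi(e)=1\}.$$

This is a bounded closed convex set. Its members are positive on $\operatorname{int}C$, and they separate the points of $\mathcal Z$. If $\mathcal Z$ is finite dimensional, then $\Delta$ is compact of dimension $\dim\mathcal Z-1$, and $b<0$ if and only if $\varphi(b)<0$ for all $\varphi\in\Delta$.

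Given $T$, put $P_{-1}=\emptyset$ and $P_0=\operatorname{int}C$. For $k\ge1$, let $P_k$ be the union of $\operatorname{int}C$ and all the sets $b+\operatorname{int}C$, where $b$ is the end of a chain of length at most $k$.

**Lemma 2.1** *For every $k\ge0$:*

(i) *$P_k$ is open, $P_{k-1}\subset P_k$, $0\in\overline{P_k}$, and $tP_k=P_k$ for $t>0$;*

(ii) $\overline{P_k}+\operatorname{int}C\subset P_k$*;*

(iii) *if $(x,y),(u,w)\in\mathcal G_T$ and $\langle y,u-x\rangle\in P_{k-1}$, then $\langle w,u-x\rangle\in\overline{P_k}$.*

*Proof* Statement (i) is clear, because a positive multiple of a chain is a chain. For (ii), let $a\in\overline{P_k}$ and $c>0$. If $p\in P_k$ is close enough to $a$, then $p<a+c$, and so $a+c\in P_k$. In (iii), the vector $b=\langle w,u-x\rangle$ is the end of a chain of length at most $k$. Thus $b+te\in P_k$ for all $t>0$. □

A *polytope* is the convex hull of a nonempty finite set. An operator is *completely continuous* if it sends weakly convergent sequences to norm convergent ones. This is automatic when $\dim\mathcal Z<\infty$.

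**Admissibility.** We call $T$ *admissible* if

**A1.** every value of $T$ is a nonempty, convex and norm compact set of completely continuous operators;

**A2.** the restriction of $T$ to every polytope in $\Omega$ is upper semicontinuous for the operator norm.

For example, when $\dim\mathcal Z<\infty$, every continuous single-valued mapping is admissible.

If $T$ is admissible and $Y\subset\Omega$ is a polytope, then

$$\mathcal G_T(Y)=\{(u,w)\in\mathcal G_T:u\in Y\}$$

is norm compact. Suppose in addition that $\Omega$ is weakly compact. A completely continuous operator maps $\Omega$ onto a norm compact set, by the Eberlein–Šmulian theorem, and is therefore weak-to-norm continuous on $\Omega$. Since $\Omega$ is bounded, we obtain:

$$(x,u,w)\longmapsto\langle w,x-u\rangle\ \text{ is continuous on }(\Omega,\text{weak})\times\mathcal G_T(Y). \tag{3}$$

We shall use three classical theorems.

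* (Glicksberg [8]) A multivalued mapping of a nonempty compact convex subset of a normed space into itself, with closed graph and nonempty convex values, has a fixed point.
* (Cellina [4]) Let $\Gamma$ be a multivalued mapping from a compact metric space into a compact convex subset $B$ of a normed space, with closed graph and nonempty convex values. For every $\eta>0$ there is a continuous mapping into $B$ whose graph lies in the $\eta$-neighborhood of $\mathcal G_\Gamma$.
* (Ostrand [14]) For every $\eta>0$, a compact metric space of covering dimension at most $n-1$ is covered by $n$ finite families, each consisting of pairwise disjoint closed sets of diameter less than $\eta$.

**Lemma 2.2** *Let $\Lambda$ and $B$ be nonempty compact convex subsets of normed spaces, with $\dim\Lambda=r<\infty$. Let $\Gamma:\Lambda\times B\to2^B$ have closed graph and nonempty convex values. Let $O\subset\Lambda\times B$ be an open set containing every $(\varphi,q)$ with $q\in\Gamma(\varphi,q)$. Then there are a polytope $B_0\subset B$ and a continuous mapping $\Phi:\Lambda\times B_0\to B_0$ such that the compact set*

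$$\Sigma=\{(\varphi,q)\in\Lambda\times B_0:\Phi(\varphi,q)=q\}$$

*is contained in $O$ and has covering dimension at most $r$.*

*Proof* The compact set $E=\{(\varphi,q,q):(\varphi,q)\notin O\}$ is disjoint from $\mathcal G_\Gamma$. Choose $\eta>0$ so that $E$ misses the $2\eta$-neighborhood of $\mathcal G_\Gamma$, and let $\Phi_1:\Lambda\times B\to B$ be given by Cellina's theorem.

Compose $\Phi_1$ with a Schauder projection onto the convex hull $B_0$ of a sufficiently fine finite net of $B$. Then apply a homothety with ratio slightly less than one, centered at a relative interior point of $B_0$. We obtain a continuous mapping $\Phi_2$ from $\Lambda\times B_0$ into a compact subset of the relative interior of $B_0$, uniformly within $\eta/2$ of $\Phi_1$.

Identify the affine hulls of $\Lambda$ and $B_0$ with $\mathbb R^r$ and $\mathbb R^d$. If $d=0$, take $\Phi=\Phi_2$. Otherwise, approximate $\Phi_2$ uniformly by a polynomial mapping $\Phi_3$. By Sard's theorem, the mapping $(\varphi,q)\mapsto q-\Phi_3(\varphi,q)$ on $\mathbb R^{r+d}$ has an arbitrarily small regular value $c$. We may thus arrange that $\Phi=\Phi_3+c$ maps $\Lambda\times B_0$ into $B_0$ and is within $\eta$ of $\Phi_1$ there.

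The graph of $\Phi$ misses $E$, so $\Sigma\subset O$. Moreover, $\Sigma$ is a compact subset of an $r$-dimensional manifold. □

## 3 Exceptional families of elements

Let $\mathbb K$ be a closed convex cone in $X$. Write $\mathbb B_\rho$ for the closed ball of radius $\rho$ about $0$, and $\mathbb K_\rho=\mathbb K\cap\mathbb B_\rho$. According to [6], a family $\{x_r:r>0\}\subset\mathbb K\setminus\{0\}$ is a *$C$-exceptional family of elements* ($C$-EFE) for $(T,\mathbb K)$ if $\|x_r\|\to\infty$ as $r\to\infty$, and if for each $r$ there are $y_r\in T(x_r)$ and $\widehat y_r\in L\setminus\{0\}$ such that

$$\langle-\widehat y_r,u-x_r\rangle\notin-\operatorname{int}C\quad\text{for all }u\in\mathbb B_{\|x_r\|},$$

$$\langle\widehat y_r+y_r,x_r\rangle=0,\qquad\langle\widehat y_r+y_r,u\rangle\in C\quad\text{for all }u\in\mathbb K .$$

The mapping $T$ is *$C$-EFE acceptable* if MVCP$(T,\mathbb K)$ has a solution or $(T,\mathbb K)$ has a $C$-EFE. By [6, Theorem 3.1], if $X$ is a Banach space and GVVI$(T,\mathbb K_r)$ is solvable for every $r>0$, then $T$ is $C$-EFE acceptable.

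**Theorem 3.1** *For an integer $n\ge1$, the following are equivalent.*

(i) $\dim\mathcal Z\le n$.

(ii) *Every admissible $n$-step quasimonotone mapping from a closed convex cone in a reflexive Banach space $X$ into $L(X,\mathcal Z)$ is $C$-EFE acceptable.*

(iii) *Every single-valued Lipschitz $n$-step quasimonotone mapping from a separable Hilbert space $X$ into the finite rank operators in $L(X,\mathcal Z)$ is $C$-EFE acceptable on $\mathbb K=X$.*

*Proof* Assume (i). Each $\mathbb K_r$ is weakly compact, and the hypotheses on $T$ pass to its restriction to $\mathbb K_r$. By Theorem 3.2 below, with $\Lambda=\Delta$, the problem GVVI$(T,\mathbb K_r)$ is solvable. Now (ii) follows from [6, Theorem 3.1]. Clearly (ii) implies (iii). If (i) fails, then Theorem 3.3 below, with $m=n+1$, shows that (iii) fails. □

**Theorem 3.2** *Let $\Omega$ be a nonempty convex and weakly compact subset of $X$, and let $T$ be an admissible mapping on $\Omega$. Let $\Lambda\subset\Delta$ be a nonempty compact convex set of dimension at most $n-1$. Assume that*

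$$\max_{\varphi\in\Lambda}\varphi(b)\ge0\quad\text{whenever $b$ is the end of a chain of length at most }n. \tag{4}$$

*Then GVVI$(T,\Omega)$ has a solution. In particular, it has a solution if $\dim\mathcal Z\le n$ and $T$ is $n$-step quasimonotone.*

**Theorem 3.3** *Let $m$ be an integer with $2\le m\le\dim\mathcal Z$. There are a separable Hilbert space $X$ and a Lipschitz $(m-1)$-step quasimonotone mapping $T:X\to L(X,\mathcal Z)$, with values of rank at most $m$, such that GVVI$(T,\mathbb B_\rho)$ has no solution when $\rho$ is large. This mapping is not $C$-EFE acceptable on $\mathbb K=X$.*

Theorem 3.2 will be proved by contradiction. In the next two lemmas, $\Omega$ is convex and weakly compact, $T$ is admissible, and *GVVI$(T,\Omega)$ has no solution*.

**Lemma 3.4** *For every polytope $Y\subset\Omega$ there are a polytope $Y'$ with $Y\subset Y'\subset\Omega$, a number $\delta>0$ and a continuous mapping $v:X\times L\to Y'$ such that*

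$$\langle y,z-v(z,y)\rangle>0\quad\text{whenever }(z,y)\in\mathcal G_T(Y')\text{ and }\operatorname{dist}(z,Y)\le\delta .$$

*Proof* As there is no solution, the open sets

$$U_u=\{(z,y)\in X\times L:\langle y,z-u\rangle>0\},\qquad u\in\Omega,$$

cover $\mathcal G_T$. Choose $u_1,\dots,u_N$ so that the sets $U_{u_i}$ cover $\mathcal G_T(Y)$, and let $Y'=\operatorname{co}(Y\cup\{u_1,\dots,u_N\})$. The compact sets

$$D_\delta=\{(z,y)\in\mathcal G_T(Y'):\operatorname{dist}(z,Y)\le\delta\}$$

decrease to $\mathcal G_T(Y)$ as $\delta\downarrow0$. Hence the same sets $U_{u_i}$ cover some $D_\delta$.

Take a subordinate partition of unity $\{\chi_i\}$ on $D_\delta$, and put $v=\sum\chi_iu_i$. The required inequality holds because $\operatorname{int}C$ is convex. Finally, extend $v$ to $X\times L$ by Tietze's theorem, followed by a retraction of the affine hull of $Y'$ onto $Y'$. □

A *$k$-system over a polytope* $Y\subset\Omega$ is a finite family $\mathcal A$ of pairs $(F,A)$, where $F\subset\Omega$ is weakly closed, $A\subset\mathcal G_T(Y)$ is compact, and

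$$\langle w,x-u\rangle\in P_k\quad\text{for all }x\in F\text{ and }(u,w)\in A .$$

The empty family is a $(-1)$-system. For $x\in\Omega$, let $\mathcal A(x)$ be the union of the sets $A$ with $(F,A)\in\mathcal A$ and $x\in F$. This is a compact set. Its projection to $Y$ is denoted by $\mathcal A[x]$, and the elements of $\mathcal A[x]$ serve as test points for $x$.

The next lemma shows that, locally in $x$, all test points can be deformed to a common one at the price of raising $k$ by one.

**Lemma 3.5** *Let $k\ge0$, and let $\mathcal A$ be a $(k-1)$-system over $Y$. There are a polytope $Y^+$ with $Y\subset Y^+\subset\Omega$, a $k$-system $\mathcal A^+\supset\mathcal A$ over $Y^+$, a finite cover $\{V_j\}$ of $\Omega$ by relatively weakly open sets, and continuous mappings $p_j:X\times L\to Y^+$ with the following property. Suppose that $x\in V_j$, $u\in Y$, $0<s\le1$, $(z,y)\in\mathcal G_T$, and*

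$$z=(1-s)u+s\,p_j(z,y). \tag{5}$$

*If $s=1$ or $u\in\mathcal A[x]$, then $z\in\mathcal A^+[x]$.*

*Proof* Fix $x_0\in\Omega$. Apply Lemma 3.4 to $W=\operatorname{co}(Y\cup\{x_0\})$, obtaining $W'$, $\delta$ and $v$. Since $\mathcal A(x_0)$ is compact and $P_{k-1}$ is open, we can choose $0<\varepsilon<1$ so that $\varepsilon\operatorname{diam}W'\le\delta$ and

$$\langle w,(1-\varepsilon)x_0+\varepsilon x'-u\rangle\in P_{k-1}\quad\text{for }(u,w)\in\mathcal A(x_0),\ x'\in W'. \tag{6}$$

Put $p=(1-\varepsilon)x_0+\varepsilon v$, and consider the compact set

$$A_0=\{(z,y)\in\mathcal G_T(W'):\operatorname{dist}(z,W)\le\delta,\ \langle y,p(z,y)-z\rangle\in\overline{P_k}\}.$$

For $(z,y)\in A_0$ we have

$$(1-\varepsilon)\langle y,x_0-z\rangle=\langle y,p(z,y)-z\rangle+\varepsilon\langle y,z-v(z,y)\rangle\in\overline{P_k}+\operatorname{int}C\subset P_k .$$

By (3) and the compactness of $A_0$, the point $x_0$ has a relatively weakly open neighborhood $V$, with weak closure $F_0$, such that

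$$\langle y,x-z\rangle\in P_k\quad\text{for all }x\in F_0\text{ and }(z,y)\in A_0 .$$

Shrink $V$ so that it misses every set $F$ occurring in $\mathcal A$ which does not contain $x_0$. Then $\mathcal A(x)\subset\mathcal A(x_0)$ for $x\in V$.

Now let $x\in V$, and let $u,s,z,y$ be as in the statement, with $p$ in place of $p_j$. We claim that $(z,y)\in A_0$. By (5), the point $z$ lies in $W'$, and its distance from $(1-s)u+sx_0\in W$ is at most $\delta$. If $s=1$, then $p(z,y)-z=0$, and the claim follows.

If $s<1$, there is $w$ with $(u,w)\in\mathcal A(x)\subset\mathcal A(x_0)$. By (6),

$$\langle w,z-u\rangle=s\langle w,p(z,y)-u\rangle\in P_{k-1}.$$

Lemma 2.1(iii) gives $\langle y,z-u\rangle\in\overline{P_k}$. Since $p(z,y)-z=s^{-1}(1-s)(z-u)$, the claim holds in this case too.

By weak compactness, finitely many of the neighborhoods $V$ cover $\Omega$. Call them $V_j$, and call the corresponding mappings $p_j$. Let $\mathcal A^+$ consist of $\mathcal A$ and the corresponding pairs $(F_0,A_0)$, and let $Y^+$ be the convex hull of the corresponding polytopes $W'$. □

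*Proof of Theorem 3.2* Suppose that there is no solution. From (4) and the definition of $P_n$,

$$\max_{\psi\in\Lambda}\psi(c)>0\quad\text{for all }c\in P_n. \tag{7}$$

*Step 1: the test points.* Pick $u_{-1}\in\Omega$, and put $Y_{-1}=\{u_{-1}\}$ and $\mathcal A_{-1}=\emptyset$. Apply Lemma 3.5 successively for $k=0,\dots,n-1$. We obtain increasing polytopes $Y_k$, increasing $k$-systems $\mathcal A_k$ over $Y_k$, finite covers $\{V_{kj}\}_j$ of $\Omega$, and mappings $p_{kj}:X\times L\to Y_k$. Write $Y=Y_{n-1}$ and $\mathcal A=\mathcal A_{n-1}$.

*Step 2: the scalarized problems on $Y$.* Apply Lemma 3.4 to $Y$, obtaining $Y'$, $\delta$ and $v$. The triples $(x,u,w)$ with $x\in Y$ and $(u,w)\in\mathcal A(x)$ form a compact set. We may therefore choose $0<\varepsilon<1$ so that $\varepsilon\operatorname{diam}Y'\le\delta$ and

$$\langle w,(1-\varepsilon)x+\varepsilon x'-u\rangle\in P_{n-1}\quad\text{for }x\in Y,\ (u,w)\in\mathcal A(x),\ x'\in Y'. \tag{8}$$

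Let $M$ be the closed convex hull of the compact set $T(Y')$. It is compact, since $L$ is complete. Put $B=Y\times Y'\times M$. For $\varphi\in\Lambda$ and $q=(x,z,y)\in B$, define

$$\Gamma(\varphi,q)=\Big(\operatorname*{argmin}_{x'\in Y}\varphi\langle y,x'\rangle\Big)\times\{(1-\varepsilon)x+\varepsilon v(z,y)\}\times T(z).$$

This mapping has closed graph and nonempty convex values in $B$. Let $O$ be the set of those $(\varphi,q)\in\Lambda\times B$ for which

$$\varphi\langle y,x-u\rangle<\max_{\psi\in\Lambda}\psi\langle y,x-u\rangle\quad\text{for all }u\in\mathcal A[x]. \tag{9}$$

The complement of $O$ is a finite union, over $(F,A)\in\mathcal A$, of projections of compact subsets of $\Lambda\times B\times A$. Hence $O$ is open.

We show that $q\in\Gamma(\varphi,q)$ implies $(\varphi,q)\in O$. In this situation $y\in T(z)$ and $z=(1-\varepsilon)x+\varepsilon v(z,y)$. Thus $\operatorname{dist}(z,Y)\le\delta$, and

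$$\langle y,x-z\rangle=\frac{\varepsilon}{1-\varepsilon}\langle y,z-v(z,y)\rangle>0 .$$

Let $(u,w)\in\mathcal A(x)$. By (8) and Lemma 2.1(iii), $\langle y,z-u\rangle\in\overline{P_n}$. Adding, we get $\langle y,x-u\rangle\in P_n$, so the right side of (9) is positive by (7). The left side is nonpositive, because $x$ minimizes $\varphi\circ y$ on $Y$. This proves (9).

Lemma 2.2 now provides $B_0$, $\Phi$ and a compact set $\Sigma\subset O$ of covering dimension at most $n-1$.

*Step 3: covering $\Sigma$ in $n$ rounds.* For each $k$, the sets

$$\widetilde V_{kj}=\{(\varphi,(x,z,y))\in\Lambda\times B_0:x\in V_{kj}\}$$

form an open cover of $\Lambda\times B_0$. Apply Ostrand's theorem to $\Sigma$, with $\eta$ a common Lebesgue number of these $n$ covers, and number the resulting families $0,\dots,n-1$. Assign each member of the $k$th family to one set $\widetilde V_{kj}$ containing it, and let $\Sigma_{kj}$ be the union of the members assigned to $\widetilde V_{kj}$.

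The compact sets $\Sigma_{kj}$ cover $\Sigma$, and for fixed $k$ they are pairwise disjoint. Hence there are continuous functions $s_{kj}:\Lambda\times B_0\to[0,1]$ such that $s_{kj}=1$ on $\Sigma_{kj}$, $s_{kj}=0$ outside $\widetilde V_{kj}$, and $s_{ki}s_{kj}=0$ for $i\ne j$.

*Step 4: a fixed point.* Consider the compact convex set

$$\Lambda\times B_0\times\prod_{k=0}^{n-1}(Y_k\times M),$$

with points $(\varphi,q,(u_k,w_k)_k)$, where $q=(x,z,y)$. To such a point assign all $(\varphi',q',(u'_k,w'_k)_k)$ satisfying

$$\varphi'\in\operatorname*{argmax}_{\psi\in\Lambda}\psi\langle y,x-u_{n-1}\rangle,\qquad q'=\Phi(\varphi,q),\qquad w_k'\in T(u_k),$$

$$u_k'=\Big(1-\sum_js_{kj}(\varphi,q)\Big)u_{k-1}+\sum_js_{kj}(\varphi,q)\,p_{kj}(u_k,w_k).$$

This multivalued self-mapping has closed graph and nonempty convex values. By Glicksberg's theorem it has a fixed point, at which $(\varphi,q)\in\Sigma$.

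At the fixed point, for each $k$, there are two possibilities. Either all $s_{kj}(\varphi,q)$ vanish, and then $u_k=u_{k-1}$. Or exactly one of them, say $s=s_{kj}(\varphi,q)$, is positive, and then

$$x\in V_{kj},\qquad w_k\in T(u_k),\qquad u_k=(1-s)u_{k-1}+s\,p_{kj}(u_k,w_k).$$

In both cases $u_{k-1}\in\mathcal A_{k-1}[x]$ implies $u_k\in\mathcal A_k[x]$, by Lemma 3.5. Since the sets $\Sigma_{kj}$ cover $\Sigma$, the second case occurs with $s=1$ for some $k$. For this $k$, Lemma 3.5 gives $u_k\in\mathcal A_k[x]$ with no condition on $u_{k-1}$.

Consequently $u_{n-1}\in\mathcal A[x]$. But $\varphi$ maximizes $\psi\langle y,x-u_{n-1}\rangle$ over $\psi\in\Lambda$. This contradicts (9), since $(\varphi,q)\in\Sigma\subset O$. □

*Proof of Theorem 3.3* Choose linearly independent $\varphi_1,\dots,\varphi_m\in\Delta$. Choose $c_1,\dots,c_{m-1}\in\mathcal Z$ with $\varphi_i(c_j)=\delta_{ij}$, and let $c_m=e-c_1-\dots-c_{m-1}$. Then $\varphi_i(c_j)=\delta_{ij}$ for all $i,j$, and $\sum c_i=e$.

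Let $H=L^2(0,\infty)$, and let $R$ be multiplication by $\min\{s,1\}$. Define $\gamma:\mathbb R\to H$ by

$$\gamma(t)=0\quad(t\le0),\qquad\gamma(t)(s)=\sqrt{2/t}\,\exp(-s/t)\quad(t>0).$$

For $t>0$ we have $\|\gamma(t)\|=1$, $\|R\gamma(t)\|\le t$, and

$$\|R\gamma'(t)\|^2\le\int_0^\infty2\zeta^2(\zeta-\tfrac12)^2\exp(-2\zeta)\,d\zeta=\tfrac78 .$$

So $R\gamma$ is $1$-Lipschitz on $\mathbb R$, although $\|\gamma\|$ jumps at $0$.

Let $X=(\mathbb R\times H)^{m+1}$, with points $x=(\xi_j,h_j)_{j=0}^m$ and inner product $(\cdot,\cdot)$. Let $d_j$ be the unit vector of the coordinate $\xi_j$. Define

$$G(x)=\big(\xi_j,\ R^2(h_j-\gamma(\xi_j))\big)_{j=0}^m .$$

This mapping is Lipschitz. It is also monotone, since the $j$th block contributes at least

$$|\xi_j-\xi_j'|^2+\|R(h_j-h_j')\|^2-|\xi_j-\xi'_j|\,\|R(h_j-h_j')\|\ge0$$

to $(G(x)-G(x'),x-x')$.

Put $\theta_j(x)=2\min\{1,\|h_j\|\}-1$, and for $1\le i\le m$ let

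$$\sigma_i=\max\big\{0,\ \min\{-\theta_0,\dots,-\theta_{i-1},\theta_i\}\big\}.$$

These Lipschitz functions take values in $[0,1]$, and at each point at most one of them is nonzero. Define

$$T_i(x)=G(x)-d_i-\sigma_i(x)d_0,\qquad\langle T(x),u\rangle=\sum_{i=1}^m(T_i(x),u)\,c_i .$$

Consider two points $x,x'$, labelled so that $\xi_0\ge\xi_0'$. Then

$$(T_i(x)-T_i(x'),x-x')\ge-\sigma_i(x)(\xi_0-\xi_0'),$$

so the left side is negative for at most one $i$. In other words,

$$a\to b\ \Longrightarrow\ \varphi_i(b)\ge\varphi_i(a)\ \text{ for all $i$, with at most one exception.} \tag{10}$$

In a chain of length at most $m-1$, some index $i$ is never the exception, and then $\varphi_i$ is positive at the end of the chain. Hence $T$ is $(m-1)$-step quasimonotone.

Suppose that $(x,T(x))$ solves GVVI$(T,\mathbb B_\rho)$. Separating the convex set $\langle T(x),\mathbb B_\rho-x\rangle$ from $-\operatorname{int}C$, we find $\varphi\in\Delta$ such that $x$ minimizes $\varphi\circ T(x)$ on $\mathbb B_\rho$. Put $\lambda_i=\varphi(c_i)$, so that $\sum\lambda_i=1$. Then $\sum\lambda_iT_i(x)+\mu x=0$ for some $\mu\ge0$, where $\mu=0$ if $\|x\|<\rho$. Explicitly,

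$$(1+\mu)\xi_i=\lambda_i\quad(1\le i\le m),\qquad(1+\mu)\xi_0=\sum_i\lambda_i\sigma_i(x),$$

$$(R^2+\mu)h_j=R^2\gamma(\xi_j)\quad(0\le j\le m).$$

Thus $\|h_j\|\le1$. Since $\Delta$ is bounded, it follows that $\|x\|\le\rho_0$ for a constant $\rho_0$ independent of $\rho$.

Let $\rho>\rho_0$. Then $\mu=0$ and $h_j=\gamma(\xi_j)$. So $\theta_j(x)=1$ if $\xi_j>0$, and $\theta_j(x)=-1$ otherwise. If $\xi_0>0$, then every $\sigma_i(x)$ vanishes, which gives $\xi_0=0$. If $\xi_0\le0$, let $i\ge1$ be the first index with $\lambda_i>0$. Then $\sigma_i(x)=1$, which gives $\xi_0=\lambda_i>0$. Both cases are impossible, so GVVI$(T,\mathbb B_\rho)$ has no solution for $\rho>\rho_0$.

A solution of MVCP$(T,X)$ would solve the problem on all large balls, so there is none. If $\{x_r\}$ were a $C$-EFE for $(T,X)$, then $\widehat y_r+T(x_r)$ would map $X$ into the pointed cone $C$, and would therefore vanish. Then $(x_r,T(x_r))$ would solve GVVI$(T,\mathbb B_{\|x_r\|})$, which is impossible for large $r$. □

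## 4 Nonconvex preferences

In this section $\mathcal Z$ is finite dimensional. A *preference cone* is a nonempty open set $P\subset\mathcal Z$ such that

$$0\notin P,\qquad P+C\subset P,\qquad tP\subset P\quad(t>0).$$

Convexity is not required, so the associated preference need not be transitive. Vector problems with nonconvex preferences have been considered by Huang, Rubinov and Yang [9]. Here $P$ enters only the hypothesis on $T$, and solutions are still defined by $C$. We call $T$ *$P$-quasimonotone* if, for all $(x,y),(u,w)\in\mathcal G_T$,

$$\langle y,u-x\rangle\in P\ \Longrightarrow\ \langle w,u-x\rangle\in\overline P .$$

A mapping which is $C$-pseudomonotone in the sense of [6] has this property with $P=\operatorname{int}C$.

**Theorem 4.1** *Let $\dim\mathcal Z<\infty$, and let $T$ be admissible and $P$-quasimonotone on a nonempty convex set $\Omega$, for some preference cone $P$.*

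(i) *If $\Omega$ is weakly compact, then GVVI$(T,\Omega)$ has a solution.*

(ii) *If $\Omega$ is a closed convex cone in a reflexive Banach space, then $T$ is $C$-EFE acceptable.*

*Proof* If $c>0$ and $p\in P$, then $c-tp\in C$ for small $t>0$. Hence $\operatorname{int}C\subset P$. As in Lemma 2.1, $\overline P+\operatorname{int}C\subset P$. By induction, every chain (2) has $a_i\in P$ and $b_i\in\overline P$ for all $i$. A reversal chain would thus give $0\in P$. So $T$ is $n$-step quasimonotone for every $n$, and Theorems 3.2 and 3.1 apply. □

**Voting rules.** Let $\mathcal Z=\mathbb R^m$, $C=\mathbb R^m_+$ and $1\le k,l\le m$. Say that $T$ satisfies the *$(k,l)$-rule* if, for all $(x,y),(u,w)\in\mathcal G_T$, the vector $\langle w,u-x\rangle$ has at least $l$ nonnegative coordinates whenever $\langle y,u-x\rangle$ has at least $k$ positive coordinates.

**Corollary 4.2** *All admissible mappings on closed convex cones in reflexive Banach spaces which satisfy the $(k,l)$-rule are $\mathbb R^m_+$-EFE acceptable if and only if $l\ge k$.*

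*Proof* The vectors with at least $k$ positive coordinates form a preference cone, whose closure consists of the vectors with at least $k$ nonnegative coordinates. If $l\ge k$, apply Theorem 4.1. If $l<k$, take the mapping of Theorem 3.3, with $e=(1,\dots,1)$ and the coordinate functionals as the $\varphi_i$. By (10), it satisfies the $(k,l)$-rule. □

The cases $k=1$ and $l=m$ reduce to $P=\operatorname{int}C$. The first case beyond them is the majority rule for three criteria, and it already lies outside the scope of (1).

*Example 4.3* Let $m=3$. Let $\alpha_1,\alpha_2,\alpha_3$ be the vertices of a triangle in $\mathbb R^2$, and let $\beta_1,\beta_2,\beta_3$ be the barycentric coordinates. Denoting rotation through a right angle by $\perp$, put

$$f_i(\xi)=(\xi-\alpha_i)^\perp,\qquad\omega_k=\prod_{i\ne k}\max\{0,-\beta_i\beta_k\},\qquad g=\sum_k\omega_kf_k .$$

At each point at most one $\omega_k$ is nonzero. On $X=\mathbb R^2\times\ell^2$, define $T=(T_1,T_2,T_3)$ by

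$$T_i(\xi,h)=\big(f_i(\xi)+\kappa(1+\|h\|)g(\xi),\ 0\big),$$

where $\kappa>0$ will be chosen below. This mapping is continuous, and hence admissible.

(a) *$T$ satisfies the $(2,2)$-rule.* We have $\sum\beta_if_i=0$. So, where $\omega_k>0$, the vector $f_k$ is a combination of the other two with positive coefficients. There, for every $d\in\mathbb R^2$, the number $f_k\cdot d$ has the same sign as the median of the three numbers $f_i\cdot d$. Consequently, adding a positive multiple of $g\cdot d$ to these three numbers does not change the sign of their median. Since $f_i(\xi+d)\cdot d=f_i(\xi)\cdot d$, the medians of $\langle T(x),u-x\rangle$ and $\langle T(u),u-x\rangle$ have the same sign for all $x,u$.

(b) *The Minty problem has no solution on a suitable ball.* Let $E$ consist of the points

$$\alpha_k\pm\big((\alpha_i-\alpha_k)+2(\alpha_j-\alpha_k)\big),\qquad\{i,j,k\}=\{1,2,3\}.$$

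At such a point $\eta$ we have $\omega_k(\eta)>0$ and

$$g(\eta)\cdot(\xi-\eta)=\omega_k(\eta)\,(\eta-\alpha_k)^\perp\cdot(\xi-\alpha_k).$$

For fixed $k$, the vectors $\eta-\alpha_k$ are two independent vectors and their negatives. Choosing $k$ with $\alpha_k\ne\xi$, we see that $\max_{\eta\in E}g(\eta)\cdot(\xi-\eta)>0$ for every $\xi$.

Take $\rho$ so that the open disc of radius $\rho$ contains $E$ and the triangle. On the closed disc this maximum has a positive lower bound. Hence, for $\kappa$ large, every $x\in\mathbb B_\rho$ admits a point $u\in E\times\{0\}$ with

$$\langle T(u),x-u\rangle>0. \tag{11}$$

Thus no $x\in\mathbb B_\rho$ satisfies $\langle T(u),u-x\rangle\notin-\operatorname{int}C$ for all $u\in\mathbb B_\rho$. The intersection which the Fan-KKM theorem produces in [6, Lemma 4.1] is empty here.

(c) *Condition (1) fails for every $\varphi$.* Let $\varphi=(\lambda_1,\lambda_2,\lambda_3)$ with $\lambda_i\ge0$ and $\sum\lambda_i=1$, and put $\xi_0=\sum\lambda_i\alpha_i$. Choose $u=(\eta,0)$ satisfying (11) at $x=(\xi_0,0)$. Then $\eta\ne\xi_0$, and (11) persists for $x=(\xi,0)$ with $\xi$ near $\xi_0$.

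A nonzero $\omega_k=\beta_k^2\beta_i\beta_j$ has two negative factors, counted with multiplicity. As $\xi_0$ lies in the triangle, this gives $g(\xi)=O(|\xi-\xi_0|^2)$. Therefore

$$\varphi\langle T(x),x-u\rangle=(\xi-\xi_0)^\perp\cdot(\xi_0-\eta)+O(|\xi-\xi_0|^2),$$

which is negative for suitable $\xi$ arbitrarily near $\xi_0$. In particular, $T$ is not $C$-pseudomonotone, and no scalarization $\varphi\circ T$ is quasimonotone.

No scalarization is pseudomonotone on $X$ in the sense of Brézis [3] either. Indeed, let $\eta\in E$ and let $\{h_n\}$ be orthonormal. The points $x_n=(\eta,h_n)$ converge weakly to $x=(\eta,0)$, and $\langle T(x_n),x_n-x\rangle=0$. Yet $\varphi\circ T(x_n)$ is a constant different from $\varphi\circ T(x)$.

We close by comparing Theorem 3.2 with earlier existence results. For $n=1$ and single-valued $T$, hypothesis (4) is condition (1). For $\mathcal Z=\mathbb R$ we recover, for admissible mappings, the theorem of Aussel and Hadjisavvas [1] on quasimonotone variational inequalities. The new content lies in the cases $n\ge2$.

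Our continuity assumption is stronger than those in [1,6,7], and the proof uses it through (3). Convexity of the values cannot be dropped. On $\mathbb K=\mathbb R$, the monotone mapping given by $T(x)=\{\operatorname{sign}x\}$ for $x\ne0$ and $T(0)=\{-1,1\}$ has neither a solution nor an exceptional family. The same example shows that Theorems 4.3–4.5 of [6], which we have not used, need an additional hypothesis on the values.

Finally, when $\dim\mathcal Z=\infty$, Theorem 3.3 shows that no finite number of steps suffices. We do not know whether the absence of reversal chains of all lengths suffices in that case.
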